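\documentclass{article}
\usepackage{times}
\usepackage{fullpage}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}
\def\jump{\vskip0.05in}
\def\qed{\ \vrule height8pt width3pt depth0pt}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\cN{{\mathcal N}}
\def\cL{{\mathcal L}}
\def\cQ{{\mathcal Q}}
\DeclareMathOperator{\tdim}{tdim}
\DeclareMathOperator{\vol}{vol}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newenvironment{proof}{\noindent{\it Proof.} }{\qed\jump}

\begin{document}

\title{The cost of tree-structured vector quantization in normed spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much a vector quantizer can lose by being a tree of hyperplane
tests, when error is measured in an arbitrary norm. If optimal quantizers need $d$
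bits per halving of the error, then trees asymptotically need at most $d+d^2/2$
levels, whatever the ambient dimension, and this value is attained. In $L_p$ the
sharp value is $d$ for $p\le 2$ and $d+(1/2-1/p)d^2$ for $p>2$. For data of doubling
dimension $d$ the loss is only additive: over all norms on $\R^D$, the worst-case depth
needed for accuracy $\epsilon$ is $\Theta(d\log(1/\epsilon)+d\min\{d,\log D\})$.
\end{abstract}

\section{Introduction}

Let $P$ be a distribution on a normed space $X$. The smallest root-mean-square error
achievable with $k$ codewords is
$$ e_k(P)\ =\ \inf_{\mu_1,\ldots,\mu_k\in X}
\Big(\E\min_{1\le j\le k}\|x-\mu_j\|^2\Big)^{1/2}, $$
where $x$ is drawn from $P$. When this decays like $k^{-1/d}$, each halving of the
error costs $d$ bits. The number $d$ can be far smaller than the dimension of $X$,
which may even be infinite.

An optimal codebook is expensive to use, since encoding a point means finding its
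nearest neighbor among $k$ candidates. The standard remedy is a {\it tree-structured}
quantizer \cite{GN98}. The encoder walks down a binary tree of depth $h$, compares one
linear function of $x$ to a threshold at each node, and sends the $h$ outcomes. This
is exponentially faster than searching $2^h$ codewords. What does it cost in accuracy?

Dasgupta and Freund \cite{DF09} showed that in Euclidean space the cost need not
involve the ambient dimension. For data of intrinsic dimension $d$, their
{\it random projection trees} have error $k^{-1/O(d)}$ with $k=2^h$ cells. Their
construction and analysis rely on rotational symmetry and covariance matrices, and so
leave open whether the phenomenon belongs to trees or only to Euclidean geometry.

We answer this question, and find the exact exponent. In every normed space, if optimal
quantizers have error $k^{-1/d}$, then trees of depth $\log_2 k$ achieve
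$$ k^{-1/(d+d^2/2)\,+\,o(1)}. $$
Thus the ambient dimension never enters. But the quadratic term is real: under the
maximum norm there are distributions for which no tree does better. A source that
costs $20$ bits per halving with an unstructured codebook can cost $220$ with a tree.
In $L_p$ the coefficient of $d^2$ is exactly $\max\{0,\,1/2-1/p\}$. So trees attain the
optimal exponent for every distribution on $\ell_p$ if and only if $p\le 2$.

The picture changes when the data are low-dimensional at every location and scale, that
is, when they have {\it doubling dimension} $d$. Then trees attain the optimal covering
exponent in every norm. The quadratic term survives as a start-up cost: in every
$\ell_p$ with $p>2$, it can take $\Omega(d^2)$ levels to reduce the error by a constant
factor.

\section{Detailed overview}

Logarithms are to base $2$. Distributions are Borel, separably supported, and have
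finite second moment. We write $X^*$ for the continuous linear functionals on $X$. By
the Hahn--Banach theorem every $v\ne0$ has a {\it norming functional}, an $f\in X^*$
with $\|f\|=1$ and $f(v)=\|v\|$.

\subsection{Beyond Euclidean error}

Many natural measures of error are not Euclidean. A signal may have to be accurate at
every sample, which is the maximum norm. A matrix may have to be accurate on every
input, which is the operator norm.

To see what goes wrong in such norms, consider a signal of length $N$ with a spike of
height one at an unknown position, plus a ripple of amplitude $\sigma\ll1$ at every
position. In the maximum norm the ripple is negligible, and $\log N$ bits describe the
signal. But a linear test that examines half of the positions at once accumulates
about $\sigma\sqrt N$ of ripple. If $\sigma\gg1/\sqrt N$, its outcome says almost
nothing about the spike. The tree is forced to spend its levels describing the ripple.

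This example predicts the exponent. Error $\epsilon$ requires $N=\epsilon^{-d}$
codewords. Linear tests that respond to all of them also respond to detail at scale
$\epsilon/\sqrt N$. Describing that detail takes
$d\log(\sqrt N/\epsilon)=(d+d^2/2)\log(1/\epsilon)$ bits. We will show that no
adaptive choice of hyperplanes avoids this cost, and that no norm is worse.

\subsection{Hyperplane trees}

A {\it hyperplane tree} is a binary tree in which each internal node holds a test
$f(x)\le\theta$, with $f\in X^*$ and $\theta\in\R$. Its leaves partition $X$ into
convex {\it cells}. Attaching a codeword to each leaf gives a quantizer $q$. Define
$$ t_h(P)\ =\ \inf\Big\{\big(\E\|x-q(x)\|^2\big)^{1/2}:\
\mbox{$q$ is a hyperplane tree of depth at most $h$}\Big\}. $$
Clearly $t_h(P)\ge e_{2^h}(P)$. We charge for depth because it is both the encoding
time, counted in linear tests, and the length of the message.

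Our trees use random projections, but their distribution is fitted to the norm and to
a coarse codebook $A$. For a general norm it is built as follows.

\begin{quote}
\begin{tabbing}
\quad\=\quad\=\quad\=\kill
{\bf procedure} {\sc ChooseFunctionals}$(A)$\\
\> $F\leftarrow\emptyset$, \ $K\leftarrow 2\lceil\log|A|\rceil$\\
\> {\bf for} each pair $a\ne b$ in $A$, in order of nonincreasing distance\\
\>\> {\bf if} $|f(a-b)|<\|a-b\|/K$ for all $f\in F$\\
\>\>\> add to $F$ a norming functional for $a-b$\\
\> {\bf return} $F$
\end{tabbing}
\end{quote}
Each split direction is then $\sum_{f\in F}g_f f$, with independent standard Gaussian
coefficients $g_f$.

\subsection{Defining intrinsic dimension}

Covariance has no intrinsic size in a general norm, so we use two other notions of
dimension. The first is the rate of decay of the optimal error \cite{GL00}, and it has
an obvious counterpart for trees.

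\begin{defn}
The {\rm quantization dimension} and the {\rm tree dimension} of $P$ are
$$ \dim(P)=\inf\{d>0:\ e_k(P)=O(k^{-1/d})\},\qquad
\tdim(P)=\inf\{d>0:\ t_h(P)=O(2^{-h/d})\}. $$
\end{defn}
Always $\tdim(P)\ge\dim(P)$. The second notion is local.

\begin{defn}
A set $S\subset X$ has {\rm doubling dimension} at most $d$ if, for every $r$, each
subset of $S$ of diameter at most $r$ can be covered by at most $2^d$ sets of diameter
at most $r/2$.
\end{defn}
Let $\cN(S,\epsilon)$ be the least number of sets of diameter at most $\epsilon$ that
cover $S$. A tree {\it resolves $S$ to accuracy $\epsilon$} if each of its cells meets
$S$ in a set of diameter at most $\epsilon$. Any such tree has depth at least
$\log\cN(S,\epsilon)$, which is the number of bits used by the best unstructured
partition.

\subsection{Main results}

The first theorem compares trees to optimal quantizers, with no assumption on the
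distribution.

\begin{thm}\label{thm:upper}
Let $X$ be any normed space and put $\alpha=1/2$. If $X$ is an $L_p$ space,
$1\le p\le\infty$, we may instead put $\alpha=\max\{0,\,1/2-1/p\}$. For each
$0<\eta<1$ there is a constant $c_\eta$, depending only on $\eta$, such that for every
distribution $P$ on $X$, all integers $N,M\ge2$, and all $h\ge(1+\eta)\log M+c_\eta$,
\begin{equation}\label{eq:oracle}
t_h(P)\ \le\ c_\eta\,(\log N)\,\big(e_N(P)+N^\alpha M^\eta\,e_M(P)\big).
\end{equation}
Consequently, if $\dim(P)=d$ then
$$ \tdim(P)\ \le\ d+\alpha d^2. $$
\end{thm}

For doubling sets, a single tree serves all accuracies, and the guarantee holds at
every point.

\begin{thm}\label{thm:doubling}
There is an absolute constant $c$ with the following property. Let $X$ be a normed
space of dimension $D\le\infty$, and let $S\subset X$ have diameter at most $1$ and
doubling dimension at most $d$, where $d\ge1$. Put $L=\min\{d,\log 2D\}$. For every
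integer $s\ge1$ there is a hyperplane tree, possibly infinite, that for every
$0<\epsilon<1$ resolves $S$ to accuracy $\epsilon$ within its first
$$ \log\cN(S,\epsilon)\ +\ c\,d\left(sL+\frac{\log(1/\epsilon)}{s}\right) $$
levels.
\end{thm}
For a given $\epsilon$, the best choice of $s$ makes the excess over
$\log\cN(S,\epsilon)$ at most $O(dL+d\sqrt{L\log(1/\epsilon)})$. This is
$o(\log(1/\epsilon))$, so nothing is lost in the exponent.

\subsection{The limits of hyperplane trees}

The following lower bounds are proved in Appendix II. They apply to all hyperplane
trees, including those designed with full knowledge of the data and unlimited
computation. First, the exponent in Theorem~\ref{thm:upper} is exact.

\begin{thm}\label{thm:lower}
Let $2<p\le\infty$ and $\alpha=1/2-1/p$. For every $d>0$ there is a compactly
supported distribution $P$ on $\ell_p$ with $\dim(P)=d$ and $\tdim(P)=d+\alpha d^2$.
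\end{thm}

Second, the start-up cost in Theorem~\ref{thm:doubling} is necessary, even if we ask
only for small error on typical points.

\begin{thm}\label{thm:startup}
Let $2<p\le\infty$ and $\alpha=1/2-1/p$. Let $m$ be large enough in terms of $p$, and
let $m^{2/\alpha}\le N\le2^m$. There is a finite set $S\subset\ell_p^{m+N}$, of diameter
at most $5$ and doubling dimension at most $6m$, such that every tree quantizer of depth
at most $(\alpha/4)\,m\log N$ has error at least $1/4$ on at least two thirds of $S$.
\end{thm}
With $N=2^m$ this is a lower bound of order $\alpha d^2$. Together with one more
construction, for the case in which $D$ is close to $d$, it gives the worst-case depth
in all three parameters.

\begin{cor}\label{cor:tight}
Let $H(d,D,\epsilon)$ be the least depth that suffices to resolve, to accuracy
$\epsilon$, every set of diameter at most $1$ and doubling dimension at most $d$ in every
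$D$-dimensional normed space. For $d$ larger than an absolute constant,
$d\le D\le\infty$, and $\epsilon\le1/32$,
$$ H(d,D,\epsilon)\ =\ \Theta\big(d\log(1/\epsilon)+d\min\{d,\log D\}\big). $$
\end{cor}

\subsection{Related work}

\subsubsection*{Trees and intrinsic dimension}

The analysis in \cite{DF09} uses local covariance dimension. A companion paper
\cite{DF08} shows that Euclidean random projection trees halve the diameter of a set of
doubling dimension $d$ in $O(d\log d)$ levels, with constant probability.
Theorem~\ref{thm:startup} shows that no splitting rule can match this in $\ell_p$ for
any $p>2$. Later work has studied other rules and other partitions
\cite{VKD09,MMW12,CDR19}, again in Euclidean space. Work on explainable clustering
\cite{DFMR20} also compares trees with optimal codebooks, but it mainly counts leaves,
and allows the depth to be as large as $k$.

In a general metric space, hierarchies of nets \cite{KL04,HM06} locate a point using
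$2^{O(d)}$ distance computations per scale. Exponential dependence is necessary when the
metric is a black box \cite{KL05}. Theorem~\ref{thm:doubling} shows that in a normed
space, a point of the set can be located with polynomially many linear tests.

\subsubsection*{Linear embeddings and sketches}

The closest precedent for our upper bounds is due to Hunt and Kaloshin \cite{HK99}.
They use random combinations of functionals to embed a subset of a Banach space, of box
dimension $d$, in a finite-dimensional space with a H\"older inverse. Following such an
embedding by binary search gives $O(d^2\log(1/\epsilon))$ levels for these sets, and our
Lemma~\ref{lemma:stage} is a one-scale version of their argument. To our knowledge, the
sharp exponent, the bound (\ref{eq:oracle}) for general norms, the additive form of
Theorem~\ref{thm:doubling}, and the lower bounds are new.

The threshold at $p=2$ is familiar from sketching. Stable projections work for $p\le2$
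\cite{I06}, while for $p>2$ sketches must grow with the ambient dimension \cite{BJKS04}.
Likewise, it is known that adaptive linear measurements cannot quickly find a spike in
Gaussian noise \cite{ACD13}. In these lower bounds the inputs are high-dimensional. The
point of Appendix II is to obtain the same obstruction from a fixed, known data set of
low intrinsic dimension.

\section{Trees for an arbitrary distribution}

\subsection{Proof outline}

We use two codebooks: a coarse one $A$ with $N$ points, and a fine one $C$ with $M$
points. The proof of Theorem~\ref{thm:upper} has three parts.
\begin{enumerate}
\item[I.] There are at most $2N$ functionals that detect all the distances within $A$, up
to a logarithmic factor. Using one functional per pair would give $d+d^2$ in place of
$d+d^2/2$.
\item[II.] Random combinations of these functionals behave like Euclidean random
projections for an auxiliary seminorm. This seminorm exceeds the true norm by a factor
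of at most $(2N)^\alpha$.
\item[III.] With barely more than $\log M$ tests along such projections, a tree can find
a point of $C$ that is close to $x$ in the seminorm. This is enough to identify a good
codeword in $A$.
\end{enumerate}

\subsection{A few functionals detect all distances}

The argument is adapted from the analysis of greedy spanners \cite{ADDJS93}, with the
pairs scanned in the opposite order.

\begin{lemma}\label{lemma:few}
Let $|A|=N\ge2$ and $K=2\lceil\log N\rceil$. Then {\sc ChooseFunctionals} returns at
most $2N$ functionals of norm one, and
$\|a-b\|\le K\max_{f\in F}|f(a-b)|$ for all $a,b\in A$.
\end{lemma}
\begin{proof}
The inequality holds by construction. To bound $|F|$, form a graph on $A$ whose edges are
the pairs that contributed a functional. Take a cycle with $\ell$ edges. Let its earliest
edge have length $r$ and functional $f$. Every other edge of the cycle has length at most
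$r$ and was added while $f$ was in $F$, so $f$ changes by less than $r/K$ along it. Hence
$r<(\ell-1)r/K$, and so $\ell>K$.

Suppose there were $2N$ or more edges. Repeatedly deleting vertices of degree at most two
would leave a nonempty graph of minimum degree at least three. From any of its vertices
there are at least $3\cdot2^{K/2-1}>N$ non-backtracking paths of length $K/2$. Two of them
have the same endpoint, which gives a cycle with at most $K$ edges. This is a
contradiction.
\end{proof}

\subsection{Random projections for a general norm}

We need only one property of random projections: a long vector rarely looks shorter than
a short one.

\begin{defn}
A {\rm random projection} for a seminorm $\|\cdot\|_+$ is a random element $W$ of a
finite-dimensional subspace of $X^*$ such that, for all $u,v\in X$ with $\|v\|_+>0$,
\begin{equation}\label{eq:rp}
\P\big[\,|W(v)|\le|W(u)|\,\big]\ \le\ 3\sqrt{\|u\|_+/\|v\|_+}.
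\end{equation}
\end{defn}
Suppose that each $W(x)$ is distributed as $\|x\|_+Z$, where
\begin{equation}\label{eq:Z}
\P[|Z|\le y]\le y\quad\mbox{and}\quad\P[|Z|\ge y]\le2/y\qquad\mbox{for all $y>0$.}
\end{equation}
Then (\ref{eq:rp}) follows by comparing both $|W(u)|$ and $|W(v)|$ with
$\sqrt{\|u\|_+\|v\|_+}$; if $\|u\|_+=0$, the probability is zero. A standard Gaussian
satisfies (\ref{eq:Z}). So does the $p$-stable variable with characteristic function
$e^{-|t|^p}$, for $1\le p\le2$. Indeed its density is at most $1/\pi$, and for $y\ge2$ we
have $\P[|Z|\ge y]\le y\int_0^{2/y}(1-e^{-t^p})\,dt\le2/y$.

\begin{lemma}\label{lemma:seminorms}
Let $X$ and $\alpha$ be as in Theorem~\ref{thm:upper}, and let $A,N,K$ be as in
Lemma~\ref{lemma:few}. There are seminorms $\|\cdot\|_-$ and $\|\cdot\|_+$ on $X$ such that:
\begin{enumerate}
\item[(a)] $\|x\|_-\le\|x\|$ and $\|x\|_-\le\|x\|_+\le(2N)^\alpha\|x\|$ for all $x\in X$;
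\item[(b)] $\|a-b\|\le K\|a-b\|_-$ for all $a,b\in A$;
\item[(c)] $\|\cdot\|_+$ has a random projection.
\end{enumerate}
\end{lemma}
\begin{proof}
For a general norm, take $F$ from Lemma~\ref{lemma:few} and set
$$ \|x\|_-=\max_{f\in F}|f(x)|,\qquad \|x\|_+^2=\sum_{f\in F}f(x)^2,\qquad
W=\sum_{f\in F}g_ff. $$
This proves the lemma with $\alpha=1/2$, and in particular for $p=\infty$.

For $2<p<\infty$, keep $\|\cdot\|_-$. Lewis \cite{L78} proved that every $n$-dimensional
subspace of an $L_q$ space, $1<q<\infty$, is within Banach--Mazur distance $n^{|1/2-1/q|}$
of Euclidean space. Apply this to the span of $F$ in $X^*=L_{p/(p-1)}$. We get a basis
$\phi_1,\ldots,\phi_n$ of the span such that the ellipsoid
$\{\sum_i\lambda_i\phi_i:\sum_i\lambda_i^2\le1\}$ contains $F$ and consists of functionals
of norm at most $(2N)^\alpha$. Set $\|x\|_+^2=\sum_i\phi_i(x)^2$ and $W=\sum_ig_i\phi_i$.
Since $\|x\|_+$ is the maximum of $f(x)$ over the ellipsoid, (a) holds.

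For $1\le p\le2$, approximate the points of $A$ by simple functions on a common finite
family of disjoint sets of finite positive measure. Let $T$ be the operator that averages
over each of these sets and is zero elsewhere. It is a contraction, and if the
approximation is fine enough then $\|T(a-b)\|\ge\|a-b\|/2$ on $A$. Set
$\|x\|_-=\|x\|_+=\|Tx\|$. The range of $T$ is isometric to some $\ell_p^n$. As in
\cite{I06}, let $W$ combine its coordinates with independent $p$-stable coefficients.
\end{proof}

\subsection{Searching the fine codebook}

Write $\rho(x,C)=\min_{y\in C}\|x-y\|_+$. The next lemma is proved in Appendix I.

\begin{lemma}\label{lemma:search}
For each $0<\eta<1$ there is a constant $c_\eta$ with the following property. Suppose
$\|\cdot\|_+$ has a random projection, and let $C$ be a set of at most $M$ points. There is
a random tree quantizer $q$, of depth at most $(1+\eta)\log M+c_\eta$ and with codewords in
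$C$, such that for every $x\in X$,
$$ \big(\E_q\|x-q(x)\|_+^2\big)^{1/2}\ \le\ c_\eta M^\eta\,\rho(x,C). $$
\end{lemma}

\subsection{Returning to the original norm}

We can now prove Theorem~\ref{thm:upper}. Take any codebooks $A$ and $C$ of sizes $N$ and
$M$. Apply Lemma~\ref{lemma:seminorms} to $A$, and then Lemma~\ref{lemma:search} to $C$. At
each leaf, replace the codeword $y\in C$ by the point $a'\in A$ that is nearest to it in
$\|\cdot\|_-$.

Suppose $x$ reaches this leaf, and let $a$ be the point of $A$ nearest to $x$ in the true
norm. Then
$$ \|a-a'\|_-\ \le\ 2\|a-y\|_-\ \le\ 2\|x-a\|+2\|x-y\|_+, $$
and so, by Lemma~\ref{lemma:seminorms}(b),
$$ \|x-a'\|\ \le\ (2K+1)\|x-a\|+2K\|x-y\|_+. $$
Take root-mean-square values over $x\sim P$ and over the tree, and use
$\rho(x,C)\le(2N)^\alpha\min_{y\in C}\|x-y\|$. Some tree does at least as well as the
average. Taking the infimum over $A$ and $C$, and enlarging $c_\eta$, gives
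(\ref{eq:oracle}).

Now let $d'>\dim(P)$, so that $e_k(P)=O(k^{-1/d'})$. For large $h$, let $M$ be the largest
integer allowed in (\ref{eq:oracle}), and let $N=\lceil M^{1/(1+\alpha d')}\rceil$. Both
$N^{-1/d'}$ and $N^\alpha M^{-1/d'}$ are then $O(M^{-1/(d'+\alpha d'^2)})$. Thus
$$ t_h(P)\ =\ O\big(M^{\eta-1/(d'+\alpha d'^2)}\log M\big),
\qquad \log M=\frac{h}{1+\eta}-O(1). $$
Letting $\eta\to0$ and $d'\to\dim(P)$ completes the proof.\qed

\section{Trees adapt to doubling dimension in every norm}

To prove Theorem~\ref{thm:doubling}, we proceed in stages, each of which shrinks diameters
by a factor of $2^s$. A single stage may need on the order of $sdL$ levels, because its tests
are sensitive to much finer scales than the one it is meant to resolve. But what these tests
reveal is not lost. We will charge the levels to a weight that telescopes across stages, so
that this cost is paid only once.

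\subsection{Searching a grid}

Partition $\R^m$ into the {\it unit cubes} $\prod_i(j_i-1,j_i]$, with integer $j_i$.

\begin{lemma}\label{lemma:grid}
Let $G:X\to\R^m$ be continuous and linear, and let $U\subset X$ be bounded. Give each unit
cube $Q$ that meets $G(U)$ a weight $w_Q>0$, and suppose $\sum_Qw_Q\le w$. There is a finite
hyperplane tree whose leaves divide $U$ into the sets $U\cap G^{-1}(Q)$, in which the leaf for
$Q$ has depth at most $\log(w/w_Q)+2m$.
\end{lemma}
\begin{proof}
Gilbert and Moore \cite{GM59} showed that ordered items with probabilities $p_j>0$ have a
binary search tree in which item $j$ is a leaf of depth at most $\log(1/p_j)+2$. Use this to
find $j_1$, then $j_2$, and so on. At each step use the conditional probabilities given by the
weights. The logarithms telescope.
\end{proof}

\subsection{A single stage}

\begin{lemma}\label{lemma:stage}
In the setting of Theorem~\ref{thm:doubling}, let $m=\lceil4d\rceil$. There is a number
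$\Lambda\ge1$, with $\log\Lambda=O(sL)$, for which the following holds. For every $r>0$ and
every $U\subset S$ of diameter at most $r$, there is a linear map $G:X\to\R^m$ such that
\begin{enumerate}
\item[(a)] $\|G(x-y)\|_\infty>1$ whenever $x,y\in U$ and $\|x-y\|>2^{-s}r$;
\item[(b)] $\|Gx\|_\infty\le\Lambda\|x\|/r$ for all $x\in X$.
\end{enumerate}
\end{lemma}
\begin{proof}
Rescale so that $r=1$, and call the pairs in (a) {\it far}. We first find a set $F$ of at most
$n$ functionals of norm one such that every far pair has $\max_{f\in F}|f(x-y)|\ge\beta$. There
are two ways to do so.

One is to cover $U$ by at most $2^{d(s+3)}$ subsets of diameter at most $2^{-s}/8$, pick a point
in each, and take norming functionals for all differences of these points. If $x,y$ is far and
$f$ belongs to the difference of their representatives, then
$f(x-y)\ge\|x-y\|-4\cdot2^{-s}/8$. This gives $n=2^{2d(s+3)}$ and $\beta=2^{-s-1}$. The other,
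for finite $D$, is Auerbach's lemma, which provides $D$ functionals of norm one with
$\|x\|\le\sum_f|f(x)|$ for all $x$. This gives $n=D$ and $\beta=2^{-s}/D$. For at least one of
the two, $\log(n/\beta)=O(sL)$. Use that one, and set $\delta=(\beta/6n)^2$ and $\Lambda=1/\delta$.

Let $W_1,\ldots,W_m$ be independent copies of $\sum_{f\in F}\xi_ff$, where the $\xi_f$ are
independent and uniform on $[-1,1]$. Each $W_i$ has norm at most $n$. For a far pair, $W_i(x-y)$
has density at most $1/(2\beta)$, so
$$ \P\big[\,|W_i(x-y)|\le3n\delta\,\big]\ \le\ 3n\delta/\beta\ =\ \sqrt\delta/2. $$
Cover $U$ by at most $(2/\delta)^d$ subsets of diameter at most $\delta$. For each ordered pair
of these subsets, select one far pair with a point in each, if there is one. Since
$(2/\delta)^{2d}(\sqrt\delta/2)^m<1$, we can fix the $W_i$ so that every selected pair has
$\max_i|W_i(x-y)|>3n\delta$. Then every far pair has $\max_i|W_i(x-y)|>n\delta$. Take
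$G=(W_1,\ldots,W_m)/(n\delta)$.
\end{proof}

\subsection{Adding up the stages}

We now prove Theorem~\ref{thm:doubling}. Put $r_j=2^{-sj}$ and $\delta_j=r_j/\Lambda$. Let
$\nu_j$ be the uniform distribution on a set of at most $\cN(S,\delta_j)$ points that comes
within $\delta_j$ of every point of $S$, and let $\nu=\sum_{j\ge1}2^{-j}\nu_j$. For nonempty
$U\subset S$, define
$$ w_j(U)\ =\ \nu\{z:\ \|z-x\|\le\delta_j\mbox{ for some }x\in U\}. $$
Then $w_0(S)=1$, and $w_j(U)\ge2^{-j}/\cN(S,\delta_j)$ for $j\ge1$.

After $j$ stages, every cell will meet $S$ in a set $U$ of diameter at most $r_j$. To carry out
the next stage, take $G$ from Lemma~\ref{lemma:stage} and divide $U$ into the nonempty sets
$U_Q=U\cap G^{-1}(Q)$. By (a), these have diameter at most $r_{j+1}$. By (b), if $z$ is within
$\delta_{j+1}$ of a point $x\in U_Q$, then $\|Gz-Gx\|_\infty\le2^{-s}\le1/2$. A given $z$ can
satisfy this for at most $2^m$ cubes $Q$. As $\delta_{j+1}\le\delta_j$, it follows that
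$$ \sum_Q w_{j+1}(U_Q)\ \le\ 2^m\,w_j(U). $$
By Lemma~\ref{lemma:grid}, we can reach each $U_Q$ from $U$ in at most
$\log(w_j(U)/w_{j+1}(U_Q))+3m$ levels. Summing along any path, the first $j$ stages use at most
$$ \log\cN(S,\delta_j)+(3m+1)j $$
levels.

Take $j=\lceil\log(1/\epsilon)/s\rceil$. Then $r_j\le\epsilon$ and
$\delta_j\ge2^{-s}\epsilon/\Lambda$. The doubling property gives
$$ \log\cN(S,\delta_j)\ \le\ \log\cN(S,\epsilon)+d(s+\log\Lambda+1). $$
Since $m=O(d)$ and $\log\Lambda=O(sL)$, the theorem follows.\qed

\begin{thebibliography}{99}

\bibitem{ADDJS93}
I.~Alth\"ofer, G.~Das, D.~Dobkin, D.~Joseph, and J.~Soares.
\newblock On sparse spanners of weighted graphs.
\newblock {\em Discrete and Computational Geometry}, 9:81--100, 1993.

\bibitem{ACD13}
E.~Arias-Castro, E.~Cand\`es, and M.~Davenport.
\newblock On the fundamental limits of adaptive sensing.
\newblock {\em IEEE Transactions on Information Theory}, 59(1):472--481, 2013.

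\bibitem{BJKS04}
Z.~Bar-Yossef, T.S. Jayram, R.~Kumar, and D.~Sivakumar.
\newblock An information statistics approach to data stream and communication complexity.
\newblock {\em Journal of Computer and System Sciences}, 68(4):702--732, 2004.

\bibitem{BLM13}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\newblock {\em Concentration Inequalities}.
\newblock Oxford University Press, 2013.

\bibitem{CDR19}
E.~Cecini, E.~De~Vito, and L.~Rosasco.
\newblock Multi-scale vector quantization with reconstruction trees.
\newblock arXiv:1907.03875, 2019.

\bibitem{CDG06}
T.-H.H. Chan, M.~Dinitz, and A.~Gupta.
\newblock Spanners with slack.
\newblock In {\em European Symposium on Algorithms}, 2006.

\bibitem{DF08}
S.~Dasgupta and Y.~Freund.
\newblock Random projection trees and low dimensional manifolds.
\newblock In {\em ACM Symposium on Theory of Computing}, pages 537--546, 2008.

\bibitem{DF09}
S.~Dasgupta and Y.~Freund.
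\newblock Random projection trees for vector quantization.
\newblock {\em IEEE Transactions on Information Theory}, 55(7), 2009. arXiv:0805.1390.

\bibitem{DFMR20}
S.~Dasgupta, N.~Frost, M.~Moshkovitz, and C.~Rashtchian.
\newblock Explainable $k$-means and $k$-medians clustering.
\newblock In {\em International Conference on Machine Learning}, 2020.

\bibitem{DS13}
S.~Dasgupta and K.~Sinha.
\newblock Randomized partition trees for exact nearest neighbor search.
\newblock In {\em Conference on Learning Theory}, 2013.

\bibitem{GM59}
E.N. Gilbert and E.F. Moore.
\newblock Variable-length binary encodings.
\newblock {\em Bell System Technical Journal}, 38:933--967, 1959.

\bibitem{GL00}
S.~Graf and H.~Luschgy.
\newblock {\em Foundations of Quantization for Probability Distributions}.
\newblock Springer, 2000.

\bibitem{GN98}
R.M. Gray and D.L. Neuhoff.
\newblock Quantization.
\newblock {\em IEEE Transactions on Information Theory}, 44(6):2325--2383, 1998.

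\bibitem{HM06}
S.~Har-Peled and M.~Mendel.
\newblock Fast construction of nets in low-dimensional metrics and their applications.
\newblock {\em SIAM Journal on Computing}, 35(5):1148--1184, 2006.

\bibitem{HK99}
B.R. Hunt and V.Yu. Kaloshin.
\newblock Regularity of embeddings of infinite-dimensional fractal sets into
finite-dimensional spaces.
\newblock {\em Nonlinearity}, 12:1263--1275, 1999.

\bibitem{I06}
P.~Indyk.
\newblock Stable distributions, pseudorandom generators, embeddings, and data stream computation.
\newblock {\em Journal of the ACM}, 53(3):307--323, 2006.

\bibitem{K97}
J.~Kleinberg.
\newblock Two algorithms for nearest-neighbor search in high dimensions.
\newblock In {\em ACM Symposium on Theory of Computing}, 1997.

\bibitem{KL04}
R.~Krauthgamer and J.R. Lee.
\newblock Navigating nets: simple algorithms for proximity search.
\newblock In {\em ACM-SIAM Symposium on Discrete Algorithms}, 2004.

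\bibitem{KL05}
R.~Krauthgamer and J.R. Lee.
\newblock The black-box complexity of nearest-neighbor search.
\newblock {\em Theoretical Computer Science}, 348:262--276, 2005.

\bibitem{L78}
D.R. Lewis.
\newblock Finite dimensional subspaces of $L_p$.
\newblock {\em Studia Mathematica}, 63:207--212, 1978.

\bibitem{MMW12}
M.~McCartin-Lim, A.~McGregor, and R.~Wang.
\newblock Approximate principal direction trees.
\newblock In {\em International Conference on Machine Learning}, 2012.

\bibitem{RMKWS80}
R.~Rivest, A.~Meyer, D.~Kleitman, K.~Winklmann, and J.~Spencer.
\newblock Coping with errors in binary search procedures.
\newblock {\em Journal of Computer and System Sciences}, 20(3):396--404, 1980.

\bibitem{S14}
R.~Schneider.
\newblock {\em Convex Bodies: The Brunn--Minkowski Theory}.
\newblock Cambridge University Press, second edition, 2014.

\bibitem{VKD09}
N.~Verma, S.~Kpotufe, and S.~Dasgupta.
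\newblock Which spatial partition trees are adaptive to intrinsic dimension?
\newblock In {\em Uncertainty in Artificial Intelligence}, 2009.

\end{thebibliography}

\section{Appendix I: Proof of Lemma~\ref{lemma:search}}

In this appendix, distances are measured in $\|\cdot\|_+$, and implied constants depend only
on $\eta$. The tree first narrows $C$ to a short list, and then chooses from the list. Set
$$ B=\lceil(\eta/52)\log M\rceil+3,\qquad b=2^B, $$
and let $J$ be the least integer with $M(4/b)^J<b^{-5}$. Then $J(B-2)\le\log M+6B$. It follows
that $J\le52/\eta+18$ and $JB\le\log M+6B+2J$.

\subsection{Reweighting the candidates}

The first phase has $J$ rounds of $B$ levels each. It uses the weighting method for binary
search with lies \cite{RMKWS80}. The node at which a round begins carries positive weights $w$
on $C$. At the root all weights are $1$.

Each round draws a fresh random projection $W$. Sort $C$ by the value of $W$, lay the weights end
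to end along the segment $[0,w(C)]$, and cut the segment into $b$ equal parts. The
{\it position} of $x$ is $w(\{y:W(y)\le W(x)\})$. This is a nondecreasing function of $W(x)$, so
$B$ hyperplane tests determine which part contains it. Weight that lies in this part or an
adjacent one is kept, and all other weight is divided by $b$. A candidate that loses any weight
is {\it penalized}.

A round multiplies the total weight by at most $4/b$, so the final total is less than $b^{-5}$.
A penalized candidate keeps at least a $1/b$ fraction of its weight. Therefore, along any path,
every candidate is penalized at least six times.

Fix $x$. Let $y^*$ be its nearest point in $C$, let $\rho=\rho(x,C)$, and let $R>0$. In a given
round, say that $y$ {\it intrudes} if $|W(x-y)|\le|W(x-y^*)|$. Counting such points is a familiar
step in the analysis of nearest neighbor search \cite{DS13}. If $y^*$ is penalized, some of its
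weight lies at least $w(C)/b$ away from the position of $x$. All the weight in between belongs to
candidates whose projections lie between $W(x)$ and $W(y^*)$, inclusive. So the intruders have
weight at least $w(C)/b$.

Call the round {\it unlucky} if the intruders at distance more than $R$ from $x$ have weight at
least $w(C)/(2b)$. By (\ref{eq:rp}) and Markov's inequality, this has probability at most
$6b\sqrt{\rho/R}$, conditional on the earlier rounds. The probability of six or more unlucky rounds
is thus at most $2^J(6b)^6(\rho/R)^3$. Otherwise, $y^*$ is penalized in a round that is not
unlucky, and at the start of that round
\begin{equation}\label{eq:heavy}
w(\{y\in C:\|x-y\|_+\le R\})\ \ge\ w(C)/(2b).
\end{equation}

\subsection{Forming a short list}

From the weights at the start of each round we extract a {\it density net} \cite{CDG06}. For
$y\in C$, let $r(y)$ be the least radius at which the closed ball around $y$ has weight at least
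$w(C)/(2b)$. Scan $C$ in order of nondecreasing $r(y)$, and keep $y$ if its ball shares no point of
$C$ with the balls already kept. At most $2b$ points are kept.

Suppose (\ref{eq:heavy}) holds, and take any $y\in C$ within $R$ of $x$. Then $r(y)\le2R$, and some
kept point is within $2r(y)\le4R$ of $y$. That point is within $5R$ of $x$.

Let $\cL$ be the union of the $J$ nets along the path followed by $x$. It is determined by the node
reached at the end of the first phase, and $|\cL|\le2bJ$. We have shown that for all $R>0$,
$$ \P[\rho(x,\cL)>5R]\ \le\ 2^J(6b)^6(\rho/R)^3. $$
A nonnegative variable $V$ with $\P[V>v]\le(v_0/v)^3$ for all $v>0$ has $\E V^2\le3v_0^2$. Hence
\begin{equation}\label{eq:list}
\E\,\rho(x,\cL)^2\ =\ O(b^4\rho^2).
\end{equation}

\subsection{Choosing from the list}

The second phase is a tournament in the style of Kleinberg \cite{K97}. Draw $23$ more random
projections. For each one, locate $W(x)$ by binary search among the midpoints $(W(y)+W(y'))/2$,
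$y,y'\in\cL$. This takes $2B+O(1)$ levels. For every pair $y,y'$, it identifies a member whose
projection is at least as close to $W(x)$ as the other's. Say that $y'$ {\it beats} $y$ if it is
the member identified at least $12$ times. Let $q(x)$ be a point that beats the largest number of
others. As in any tournament, each other point is beaten either by $q(x)$ or by a point that $q(x)$
beats.

Condition on the first phase, and let $\lambda\ge1$. If $\|x-y'\|_+>\lambda\|x-y\|_+$, then by
(\ref{eq:rp}), $y'$ beats $y$ with probability at most $2^{23}(3/\sqrt\lambda)^{12}$. If this
happens for no pair, then $\|x-q(x)\|_+\le\lambda^2\rho(x,\cL)$. So
$$ \P\big[\|x-q(x)\|_+>\lambda^2\rho(x,\cL)\big]\ =\ O(b^2\lambda^{-6}), $$
and the conditional expectation of $\|x-q(x)\|_+^2$ is $O(b^2)\rho(x,\cL)^2$. Combining this with
(\ref{eq:list}), the root-mean-square error is $O(b^3\rho)=O(M^\eta\rho)$. The total depth is at
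most
$$ JB+23(2B+O(1))\ \le\ \log M+52B+O(1)\ \le\ (1+\eta)\log M+O(1). $$
This proves the lemma.\qed

\section{Appendix II: Lower bounds}

A shallow tree cannot find a spike in Gaussian noise, but Gaussian noise has high intrinsic
dimension. We first show that a finite sample of the noise is just as effective, until the depth
of the tree is nearly the logarithm of the sample size. We then arrange such samples in two ways:
so as to have small quantization dimension, and so as to have small doubling dimension.

\subsection{Hiding a spike in a finite set}

Let $\chi_1,\ldots,\chi_N$ be the coordinate vectors of $\R^N$.

\begin{lemma}\label{lemma:hide}
There is an absolute constant $c_0$ with the following property. Let $N\ge16$, $h\ge1$,
$0\le m\le N$ and $M$ be integers with
$$ M\ \ge\ c_0\,2^h\log(NM)\qquad\mbox{and}\qquad
\zeta\ :=\ 16\sqrt{\frac{h\ln N}{N}}\ \le\ \frac14. $$
For any $z_1,\ldots,z_M\in\R^m$, there is a nonempty family $Y$ of points
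$$ x_{l,i}=(z_l,\ \chi_i+v_{l,i})\in\R^{m+N},\qquad\|v_{l,i}\|_\infty\le\zeta, $$
with at most one point for each pair $(l,i)$, such that every tree quantizer of depth at most
$h+\log N-4$ has error at least $1/4$ on at least two thirds of $Y$. This holds in every $\ell_p$
norm, and also when $\R^{m+N}$ is regarded as a coordinate subspace of $\ell_p$.
\end{lemma}
\begin{proof}
Put $\sigma=8\sqrt{h/N}$. Start with all $n=NM$ points, taking the $v_{l,i}$ to be independent
centered Gaussian vectors with covariance $\sigma^2I$. A {\it list tree} is a hyperplane tree of
depth at most $h$ in which each leaf carries a list of at most $N/16$ indices. Its {\it score} is
the fraction of pairs $(l,i)$ for which $i$ is on the list at the leaf containing $x_{l,i}$.

\jump\noindent
{\it Step 1: a fixed list tree has expected score at most $1/8$.}
This is the adaptive sensing argument of \cite{ACD13}. Fix $l$. Let $P_i$ be the law of $x_{l,i}$,
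and let $P_0$ be the same law with $\chi_i$ omitted. Suppose that at each node we observe the exact
value of the functional. This determines the path. After removing the known contribution of $z_l$
and applying Gram--Schmidt, the $t$th observation is the inner product of the last $N$ coordinates
with a vector $u_t$. This vector is determined by the earlier observations, is orthogonal to the
earlier vectors, and is either zero or a unit vector. In the latter case, given the past, the
observation is Gaussian with variance $\sigma^2$. Its mean is $u_t(i)$ under $P_i$ and $0$ under
$P_0$.

By the chain rule, the relative entropy of the observations under $P_0$ with respect to those under
$P_i$ is $\E_{P_0}\sum_tu_t(i)^2/(2\sigma^2)$. Its average over $i$ is at most $h/(2\sigma^2N)$. By
Pinsker's inequality and concavity, the average total variation distance is at most
$\sqrt{h/(4\sigma^2N)}=1/16$. Under $P_0$, the probability that $i$ is listed averages at most
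$1/16$. The claim follows.

\jump\noindent
{\it Step 2: the best list tree has expected score at most $3/16$.}
By Sauer's lemma, halfspaces in $\R^{m+N}$ cut out at most $(n+1)^{2N+1}$ subsets of any $n$ points.
So, once the points are fixed, the number of possibilities for the set of pairs on which a list tree
succeeds is at most
$$ \Pi\ =\ \big((n+1)^{2N+1}\,2^N\big)^{2^h}. $$
Apply symmetrization, which needs the points to be independent but not identically distributed,
followed by the maximal inequality for finitely many Rademacher sums \cite{BLM13}. This gives
$$ \E\sup_{\mbox{\scriptsize list trees}}\big(\mbox{score}-\E\,\mbox{score}\big)
\ \le\ 2\sqrt{\frac{2\ln\Pi}{n}}\ =\ O\left(\sqrt{\frac{2^h\log(NM)}{M}}\right), $$
which is at most $1/16$ if $c_0$ is large enough.

\jump\noindent
{\it Step 3: fixing the points.}
Since $\zeta=2\sigma\sqrt{\ln N}$, each point has $\|v_{l,i}\|_\infty>\zeta$ with probability at most
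$N\cdot N^{-2}\le1/16$. Fix an outcome in which the best score and the fraction of such points sum to
at most $1/4$. Delete these points, and let $Y$ be the rest. Every list tree succeeds on at most a
fraction $(1/4)/(3/4)=1/3$ of $Y$.

Points of $Y$ with different indices $i$ are at distance at least $1-2\zeta\ge1/2$. So the points at
distance less than $1/4$ from any one codeword all have the same index. Given a quantizer of depth at
most $h+\log N-4$, cut it off at level $h$. Each resulting leaf has at most $N/16$ codewords below it;
list their indices. This list tree succeeds wherever the quantizer has error less than $1/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Here implied constants depend on $d$ and $p$. For large $j$, set
$$ N=2^j,\qquad M=\lceil N^{\alpha d}\rceil,\qquad h=\lfloor\log M-2\log j\rfloor,\qquad m=0. $$
These satisfy the hypotheses of Lemma~\ref{lemma:hide}, and
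$\|v_{l,i}\|_p\le N^{1/p}\zeta=O(N^{-\alpha}\log N)$. Let $P^{(j)}$ be the uniform distribution on
$N^{-1/d}\,Y$, placed in the first $N$ coordinates of $\ell_p$. Uniformly in $j$ and $k$,
\begin{equation}\label{eq:block}
e_k(P^{(j)})\ =\ O(k^{-1/d}\log2k).
\end{equation}
To see this, consider three cases. If $k<N$, the single codeword $0$ has error at most $2N^{-1/d}$. If
$N\le k<NM$, the codewords $N^{-1/d}\chi_i$ have error $O(N^{-(1+\alpha d)/d}\log N)$, and
$k\le2N^{1+\alpha d}$. If $k\ge NM$, the error is zero.

Let $P$ be the mixture of the $P^{(j)}$, over all large $j$, with weights proportional to $1/j^2$. Its
support is bounded and accumulates only at $0$, and is compact. Given $k$, use the codeword $0$ for all
components with $2^j>k$, and $k$ codewords for each of the others. By (\ref{eq:block}), these at most
$k\log k+1$ codewords have error $O(k^{-1/d}\log2k)$. Hence $\dim(P)\le d$.

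On the other hand, let $h_j=h+j-4=(1+\alpha d)j-O(\log j)$. Applying Lemma~\ref{lemma:hide} to the $j$th
component gives $t_{h_j}(P)=\Omega(2^{-j/d}/j)$. Hence $\tdim(P)\ge d(1+\alpha d)$. By
Theorem~\ref{thm:upper}, both inequalities must be equalities.\qed

\subsection{Proof of Theorem~\ref{thm:startup}}

The sets just constructed have large doubling dimension, because the whole sample of noise appears at a
single scale. We now use the coordinates $z_l$ to spread the sample out, so that the noise becomes a
Lipschitz function of $m$ parameters.

Set $\delta=N^{-\alpha/2}$ and $M=\lceil\delta^{-m}\rceil$. By comparing volumes, the unit ball of
$\ell_p^m$ contains points $z_1,\ldots,z_M$ at mutual distance at least $\delta$. Let
$h=\lfloor\frac12\log M\rfloor$, so that $\lfloor(\alpha/4)m\log N\rfloor\le h\le m\log N$. Since
$\sqrt m\le N^{\alpha/4}$, for large $m$ we have
$$ N^{1/p}\zeta\ =\ 16N^{-\alpha}\sqrt{h\ln N}\ \le\ 16N^{-3\alpha/4}\log N\ \le\ \delta\ \le\ 1/4. $$
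Also $M\ge c_02^h\log(NM)$ for large $m$. So Lemma~\ref{lemma:hide} applies, and $S=Y$ has the required
bound on the error. Every $v_{l,i}$ has $\ell_p$ norm at most $\delta$, so the diameter of $S$ is at most
$2+2+2\delta\le5$.

It remains to bound the doubling dimension. For fixed $i$ and $l\ne l'$,
$$ \|z_l-z_{l'}\|\ \le\ \|x_{l,i}-x_{l',i}\|\ \le\ \|z_l-z_{l'}\|+2\delta\ \le\ 3\|z_l-z_{l'}\|. $$
Take a subset of $S$ of diameter at most $r$. Its $z$-coordinates lie in a ball of radius $r$ in
$\ell_p^m$, which can be covered by $25^m$ balls of radius $r/12$. Group the points by ball and by index
$i$. This gives at most $25^mN\le2^{6m}$ groups, each of diameter at most $r/2$.\qed

\subsection{Low ambient dimension}

Theorem~\ref{thm:startup} needs the ambient dimension to be polynomially larger than $d$. For the remaining
range, we construct a unit ball that contains no large polytope with few facets.

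\begin{lemma}\label{lemma:ball}
For all large $m$ there is a norm on $\R^m$ whose unit ball cannot be resolved to accuracy $1/2$ by a
hyperplane tree of depth at most $\frac13m\log m$.
\end{lemma}
\begin{proof}
Let $\omega$ be the volume of the Euclidean unit ball, so that $(2/\sqrt m)^m\le\omega\le(5/\sqrt m)^m$. Let
$\cQ$ be the family of bounded sets of the form
$$ Q=\{x:\ |w_k\cdot x|\le1\mbox{ for }k=1,\ldots,m^2\} $$
that have volume at least $4^m\omega$, where the coordinates of each $w_k$ are multiples of $1/m$ of
absolute value at most $m^m$. Then $\log|\cQ|=O(m^4\log m)$.

Fix $Q\in\cQ$, and let $\theta$ be the probability that a uniformly random unit vector $u$ has
$|u\cdot x|\le2$ throughout $Q$. For each such $u$, the polar body $Q^\circ$ contains the segment from $0$ to
$u/2$. So $\vol(Q^\circ)\ge\theta\,2^{-m}\omega$. The Blaschke--Santal\'o inequality for symmetric convex
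bodies \cite{S14} states that $\vol(Q)\vol(Q^\circ)\le\omega^2$. Thus $\theta\le2^{-m}$. By a union bound,
there are $m^5$ unit vectors $u_j$ such that, for
$$ B=[-1,1]^m\cap\{x:\ |u_j\cdot x|\le1\mbox{ for all $j$}\}, $$
no member of $\cQ$ is contained in $2B$. We take $B$ as the unit ball. A centered Gaussian with covariance
$\tau^2I$, where $\tau=1/(4\sqrt{\ln m})$, violates each constraint with probability at most $m^{-8}$, and
so lies in $B$ with probability at least $1/2$. Its density is at most $\tau^{-m}$, so $\vol(B)\ge\tau^m/2$.

Suppose a tree of depth $h\le\frac13m\log m$ resolves $B$ to accuracy $1/2$. Any cell that meets $B/4$ lies
inside $B$: otherwise, by convexity, it would contain a point of norm $1$ as well as a point of norm at most
$1/4$. These cells cover $B/4$. So one of them has a closure $R\subset B$ with
$$ \vol(R)\ \ge\ 2^{-h}4^{-m}\tau^m/2\ \ge\ 12^m\omega $$
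for large $m$.

For $y\in R$, let $R_y=\{x:\ y+x\in R\mbox{ and }y-x\in R\}$. Since
$\int_R\vol(R_y)\,dy=2^{-m}\vol(R)^2$, we can fix $y$ with $\vol(R_y)\ge6^m\omega$. The set $R_y$ lies in $B$
and is defined by at most $h$ constraints of the form $|w_k\cdot x|\le1$. As it lies in $[-1,1]^m$, its volume
is at most $2^m/\|w_k\|_\infty$ for each $k$. Hence $\|w_k\|_\infty\le m^{m/2}$.

Round the coordinates of each $w_k$ to the nearest multiple of $1/m$. This changes $w_k\cdot x$ by at most
$\|x\|_\infty/2$, which is at most half the norm of $x$ with respect to $R_y$. The rounded constraints
therefore define a set $Q$ with $\frac23R_y\subset Q\subset2R_y$. Then $Q\in\cQ$ and $Q\subset2B$, a
contradiction.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:tight}}

The upper bound is Theorem~\ref{thm:doubling} with $s=1$, since
$\log\cN(S,\epsilon)\le d\lceil\log(1/\epsilon)\rceil$.

For the lower bound it is enough to obtain each term separately. We may use spaces of dimension less than $D$,
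since these embed isometrically in $D$-dimensional ones. The cube $[0,1]^{\lfloor d\rfloor}$ in the maximum norm
has doubling dimension at most $d$, and it needs depth at least $\lfloor d\rfloor\log(1/\epsilon)$.

For the second term, put $m=\lfloor d/6\rfloor$. If $D\ge d^4$, apply Theorem~\ref{thm:startup} with $p=\infty$
and $N=\min\{2^m,\lfloor D/2\rfloor\}$. A tree that resolves $S/5$ to accuracy $1/32$ yields a quantizer with
error less than $1/4$ on all of $S$. Its depth is therefore $\Omega(m\log N)=\Omega(d\min\{d,\log D\})$.

If $D<d^4$, use the set $B/2$ from Lemma~\ref{lemma:ball}. It has diameter $1$. Its doubling dimension is at most
$m\log9\le d$, because an $m$-dimensional ball of radius $r$ can be covered by $9^m$ balls of radius $r/4$. It
needs depth $\Omega(m\log m)=\Omega(d\log D)$.\qed

\end{document}
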